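\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\Cay}{\mathrm{Cay}}
\newcommand{\imp}{\mathrm{imp}}
\newcommand{\op}{\mathrm{op}}

\title{Sparsifying Cayley Graphs by Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hsieh, Lee, Mohanty, Putterman, and Zhang (SODA 2026) proved that an undirected
Cayley graph over a finite group $G$, with polynomially bounded weights, has a
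$(1\pm\eps)$ spectral sparsifier that is itself a Cayley graph and uses
$O(\log^5|G|/\eps^2)$ generators. Independently, Basu, Kothari, Liu, and Meka
(SODA 2026) obtained $O(\log^4|G|/\eps^2)$. In both works, the difficulty is to
bound the sum of the \emph{importances} of the generators.

We give a short, direct proof that this sum is at most $4\ln|G|$. The entropy of
the random walk on the graph never exceeds $\ln|G|$, and we show that each
generator contributes at least a quarter of its importance to that entropy.
Standard sampling then yields sparsifiers with $O(\log^2|G|/\eps^2)$ generators,
for every finite group and arbitrary nonnegative weights, in randomized time
polynomial in $|G|$ and the bit length of the weights.
\end{abstract}

\section{Introduction}

A sparsifier of a graph is a re-weighted subgraph with few edges and nearly the
same cuts \cite{BK96} or, more strongly, nearly the same Laplacian quadratic
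form \cite{ST11}. Spielman and Srivastava \cite{SS11} constructed spectral
sparsifiers by sampling edges according to their effective resistances. Their
size bound rests on Foster's identity: in a connected graph on $n$ vertices, the
products of edge weight and effective resistance sum to $n-1$.

For Cayley graphs one would like to discard whole generators, so that the
sparsifier keeps its symmetry and has a short description. Let $G$ be a finite
group, $S\subseteq G$, and $w:S\to\R_{\ge0}$. The graph $H=\Cay(G,S,w)$ has
vertex set $G$ and, for each $x\in G$ and $s\in S$, an edge of weight $w(s)$ from
$x$ to $xs$. We call $(S,w)$ \emph{symmetric} if $S=S^{-1}$ and $w(s)=w(s^{-1})$
for all $s\in S$. In that case $H$ is undirected, and its Laplacian $L_H$ is
given by
\[
  v^\top L_H v=\frac12\sum_{s\in S}w(s)\sum_{x\in G}\bigl(v(xs)-v(x)\bigr)^2 ,
  \qquad v\in\R^G .
\]
The following notion is due to Khanna, Putterman, and Sudan \cite{KPS24}.

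\begin{definition}
Let $H=\Cay(G,S,w)$ be undirected. An undirected Cayley graph
$\wt H=\Cay(G,\wt S,\wt w)$ with $\wt S\subseteq S$ is a
\emph{$(1\pm\eps)$ Cayley spectral sparsifier} of $H$ if
$(1-\eps)L_H\preceq L_{\wt H}\preceq(1+\eps)L_H$.
\end{definition}

For $G=\F_2^n$, it was shown in \cite{KPS24} that $\wt O(n/\eps^2)$ generators
suffice. General finite groups were handled by Hsieh, Lee, Mohanty, Putterman,
and Zhang \cite{HLMPZ26}, with $O(\log^5|G|/\eps^2)$ generators, and by Basu,
Kothari, Liu, and Meka \cite{BKLM26}, with $O(\log^4|G|/\eps^2)$. Both follow the
sampling scheme of \cite{SS11}, with the \emph{importance} of a generator in the
role of effective resistance. Having no counterpart of Foster's identity, both
bound the total importance through a combinatorial argument in several stages.
This suggests a question:
\begin{quote}
\emph{Is there a direct analogue of Foster's identity for the generators of a
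Cayley graph?}
\end{quote}

\subsection{Our Results}

We prove such an analogue, in the form of an inequality: the importances of the
generators sum to at most $4\ln|G|$ (Lemma~\ref{lem:total}). The proof uses only
the triangle, Cauchy--Schwarz, and Jensen inequalities and one integral. It gives
the main theorem of \cite{HLMPZ26}, with $\log^2|G|$ in place of $\log^5|G|$ and
with no bound on the weights.

\begin{theorem}\label{thm:main}
Let $G$ be a finite group, let $H=\Cay(G,S,w)$ be an undirected Cayley graph with
nonnegative weights, and let $\eps\in(0,1)$. Then $H$ has a $(1\pm\eps)$ Cayley
spectral sparsifier with $O(\log^2|G|/\eps^2)$ generators. A randomized algorithm
finds one, with probability at least $1-1/|G|$, in time polynomial in $|G|$ and
the bit length of the weights. In particular, the time is $\mathrm{poly}(|G|)$
for polynomially bounded weights.
\end{theorem}

The two extensions given in \cite{HLMPZ26} carry over with the same improvement.
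One is to Schreier graphs (Remark~\ref{rem:schreier}). The other is to cuts in
directed graphs.

\begin{corollary}\label{cor:directed}
Let $G$ be a finite group, let $H=\Cay(G,S,w)$ be a possibly directed Cayley
graph with nonnegative weights, and let $\eps\in(0,1)$. There is a re-weighted
subset of $O(\log^2|G|/\eps^2)$ generators that preserves, for every
$U\subseteq G$, the weight of the edges leaving $U$ to within a factor
$1\pm\eps$. It can be found with the success probability and running time of
Theorem~\ref{thm:main}.
\end{corollary}

\paragraph{Related work.}
The definition of importance and the reduction to bounding its sum are taken from
\cite{HLMPZ26,BKLM26}, which adapt \cite{SS11}. Those two papers also apply the
triangle inequality to the displacements of a vector under group elements, as we
do. For \emph{abelian} groups, Basu, Kothari, Meka, and Tudose \cite{BKMT26}
obtained $O(\log|G|/\eps^2)$ generators by a volume argument, building on Reis
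and Rothvoss \cite{RR26}. Their bound is better than ours in that case. For
general groups, the best earlier bound we know is that of \cite{BKLM26}.

Our tools come from the theory of random walks on groups. Erschler and Karlsson
\cite{EK10}, Benjamini, Duminil-Copin, Kozma, and Yadin \cite{BDKY15}, and Ozawa
\cite{Oza18} use entropy increments to control the distance between the law of a
walk and its translates. In \cite{BDKY15}, this is combined with a second moment
bound through Cauchy--Schwarz in order to study harmonic functions, and our
argument follows that pattern. The second moment bound \eqref{eq:diffusive} is a
standard Markov type inequality; see \cite{PZ16} for another use of such
inequalities alongside entropy. Our contribution is to apply these tools to each
generator separately, on a time scale determined by its importance.

\subsection{Technical Overview}

For a generator $s$, let $L_s$ be its contribution to $L_H$ per unit weight, and
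let $r_s$ be the least number with $L_s\preceq r_sL_H$. The importance of $s$ is
$w(s)r_s$. By the matrix Chernoff bound, it suffices to sample
$O(\log|G|/\eps^2)$ times the total importance many generators. So everything
depends on that total.

\paragraph{The earlier proofs.}
Both earlier proofs count the generators of importance at least $\alpha$ and then
integrate over $\alpha$. In \cite{HLMPZ26}, a greedy procedure extracts
generators and test vectors in a triangular configuration, and a perturbation
argument shows that all subset products of these generators are distinct. Weights
are handled by a further reduction. In \cite{BKLM26}, any $\lceil\log_2|G|\rceil+1$
generators are shown to satisfy a short relation, the relation is converted to a
matrix inequality, and a random subsampling argument converts that inequality to
the desired count. The resulting bounds on the total importance are
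$O(\log^4|G|)$ and $O(\log^3|G|)$, respectively.

\paragraph{The entropy proof.}
We use no thresholds and select no subfamily of generators. Let $p_t$ be the law
of the random walk that multiplies by $s$ at rate $w(s)$, and let $D_s(t)$ be the
relative entropy between $p_t$ and its translate by $s$. The proof consists of
two facts:
\[
  \frac{d}{dt}\,\mathrm{Entropy}(p_t)=\sum_{s\in S}w(s)D_s(t),
  \qquad\qquad
  D_s(t)\ge\ln\frac{r_s}{4t}.
\]
The first is obtained by differentiating. For the second, take the vector that
witnesses $r_s$. The generator $s$ moves it a distance $\sqrt{2r_s}$, whereas a
typical element drawn from $p_t$ moves it only $O(\sqrt t)$. Thus for $t\ll r_s$
the elements $g$ and $gs$ cannot both be typical, and $p_t$ is far from its
translate. Integrating over $t$, the generator $s$ contributes at least
$w(s)r_s/4$ to an entropy that never exceeds $\ln|G|$.

\section{Cayley Graph Sparsification}

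Until Section~\ref{sec:directed}, $H=\Cay(G,S,w)$ is undirected and $L=L_H$. The
identity element and generators of weight zero do not affect $L$, so we remove
them from $S$. If $S$ is then empty there is nothing to prove, so we assume it is
not.

For $g\in G$, define the permutation matrix $A_g$ on $\R^G$ by
$(A_gv)(x)=v(xg)$. Then $A_gA_h=A_{gh}$ and $A_g^\top=A_{g^{-1}}$. Put
$L_s=I-\frac12(A_s+A_{s^{-1}})$, so that $L_s=L_{s^{-1}}$ and
\[
  v^\top L_sv=\tfrac12\|A_sv-v\|^2,
  \qquad
  L=\sum_{s\in S}w(s)L_s=\sum_{s\in S}w(s)(I-A_s).
\]
The last equality uses the symmetry of $w$. Each $L_s$ with $s\in S$ is nonzero
and positive semidefinite, and vanishes on $\ker L$. Hence the following
quantities are positive and finite.

\begin{definition}[Importance]
For $s\in S$, let
\[
  r_s=\max\{v^\top L_sv:\ v^\top Lv=1\}
     =\bigl\|L^{\dagger/2}L_sL^{\dagger/2}\bigr\|_{\op},
  \qquad \imp(s)=w(s)\,r_s ,
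\]
where $L^{\dagger/2}$ is the square root of the pseudoinverse of $L$.
\end{definition}

\begin{algorithm}[Importance sampling]\label{alg}
Let $k=\lceil 36\ln^2|G|/\eps^2\rceil$. If $|S|\le k$, return $H$. Otherwise:
\begin{enumerate}
\item Compute $r_s$ for every $s\in S$, and let $T=\sum_{s\in S}\imp(s)$.
\item Draw $s_1,\dots,s_k$ independently, each equal to $s$ with probability
      $\imp(s)/T$.
\item Start from $\wt w=0$. For each $i$, add $T/(2kr_{s_i})$ to $\wt w(s_i)$,
      and then add the same amount to $\wt w(s_i^{-1})$. Return
      $\wt H=\Cay(G,\wt S,\wt w)$, where $\wt S$ is the support of $\wt w$.
\end{enumerate}
\end{algorithm}

\subsection{Bounding the Total Importance}

\begin{lemma}\label{lem:total}
Every undirected weighted Cayley graph over a finite group $G$ satisfies
\[
  \sum_{s\in S}\imp(s)\le4\ln|G| .
\]
\end{lemma}

\begin{proof}
We may assume that $S$ generates $G$. Otherwise $H$ consists of disjoint copies
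of the Cayley graph of the subgroup $\langle S\rangle$, and passing to one copy
changes no $r_s$.

Let $p_t$ be the law at time $t$ of the continuous-time random walk that starts
at the identity and multiplies on the right by $s$ at rate $w(s)$. Equivalently,
$p_t$ is defined by expanding the exponential:
\[
  e^{-tL}=e^{-t\sum_s w(s)}\exp\Bigl(t\sum_{s\in S}w(s)A_s\Bigr)
         =\sum_{g\in G}p_t(g)A_g .
\]
It is a probability distribution, positive everywhere for $t>0$, and it satisfies
$p_t'(g)=\sum_sw(s)\bigl(p_t(gs^{-1})-p_t(g)\bigr)$.

\medskip\noindent\textbf{The growth of entropy.}
The entropy $h(t)=-\sum_gp_t(g)\ln p_t(g)$ is continuous on $[0,\infty)$ and
takes values in $[0,\ln|G|]$. Since $\sum_gp_t'(g)=0$, for $t>0$ we have
\begin{equation}\label{eq:entropy}
  h'(t)=\sum_{s\in S}w(s)\sum_{g\in G}\bigl(p_t(g)-p_t(gs^{-1})\bigr)\ln p_t(g)
       =\sum_{s\in S}w(s)D_s(t),
\end{equation}
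where $D_s(t)=\sum_gp_t(g)\ln\frac{p_t(g)}{p_t(gs)}$ is a relative entropy, and
so is nonnegative.

\medskip\noindent\textbf{The contribution of one generator.}
Fix $s\in S$ and $t>0$. Choose $v$ with $v^\top Lv=1$ and $v^\top L_sv=r_s$, and
let $d(g)=\|A_gv-v\|$. As $1-e^{-x}\le x$, we have $I-e^{-tL}\preceq tL$, so
\begin{equation}\label{eq:diffusive}
  \sum_{g\in G}p_t(g)\,d(g)^2=2\,v^\top(I-e^{-tL})v\le2t .
\end{equation}
Since $A_g$ is an isometry, every $g\in G$ satisfies
\[
  \sqrt{2r_s}=\|A_sv-v\|=\|A_{gs}v-A_gv\|\le d(g)+d(gs).
\]
Multiply by $\sqrt{p_t(g)p_t(gs)}$ and sum over $g$. By Cauchy--Schwarz and
\eqref{eq:diffusive}, each of the two sums on the right is at most $\sqrt{2t}$.
Therefore $\sum_g\sqrt{p_t(g)p_t(gs)}\le2\sqrt{t/r_s}$, and Jensen's inequality
gives
\begin{equation}\label{eq:one}
  D_s(t)=-2\sum_{g\in G}p_t(g)\ln\sqrt{\frac{p_t(gs)}{p_t(g)}}
  \ \ge\ -2\ln\sum_{g\in G}\sqrt{p_t(g)p_t(gs)}
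  \ \ge\ \ln\frac{r_s}{4t}.
\end{equation}

Now integrate \eqref{eq:entropy}, using \eqref{eq:one} for $t\le r_s/4$ and
$D_s(t)\ge0$ afterwards:
\[
  \ln|G|\ \ge\ \int_0^\infty h'(t)\,dt
  \ \ge\ \sum_{s\in S}w(s)\int_0^{r_s/4}\ln\frac{r_s}{4t}\,dt
  \ =\ \frac14\sum_{s\in S}w(s)\,r_s. \qedhere
\]
\end{proof}

\subsection{Spectral Sparsifiers in the Undirected Case}

As in \cite{HLMPZ26,BKLM26}, the sampling is analyzed with the matrix Chernoff
bound. This is the only result that we quote.

\begin{theorem}[{\cite[Theorem 5.1.1]{Tro15}}]\label{thm:chernoff}
Let $X_1,\dots,X_k$ be independent random positive semidefinite $n\times n$
matrices with $\|X_i\|_{\op}\le R$ almost surely and $\sum_i\E X_i=I$. For
$\eps\in(0,1)$, we have $(1-\eps)I\preceq\sum_iX_i\preceq(1+\eps)I$ with
probability at least $1-2n\,e^{-\eps^2/(3R)}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg}. If it returns $H$, we are done. Otherwise its output is
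symmetric, has $\wt S\subseteq S$ and $|\wt S|\le2k$, and has Laplacian
\[
  L_{\wt H}=\sum_{i=1}^k\frac{T}{k\,r_{s_i}}L_{s_i}.
\]
Each summand has expectation
$\sum_s\frac{w(s)r_s}{T}\cdot\frac{T}{kr_s}L_s=L/k$. Regard
$X_i=\frac{T}{kr_{s_i}}L^{\dagger/2}L_{s_i}L^{\dagger/2}$ as an operator on the
image of $L$. Then $\sum_i\E X_i=I$, and Lemma~\ref{lem:total} gives
\[
  \|X_i\|_{\op}=\frac Tk\le\frac{\eps^2}{9\ln|G|}.
\]
By Theorem~\ref{thm:chernoff}, $(1-\eps)I\preceq\sum_iX_i\preceq(1+\eps)I$ except
with probability at most $2|G|^{-2}\le1/|G|$. Multiplying on both sides by
$L^{1/2}$, and using that $L_{\wt H}$ vanishes on $\ker L$, we obtain
$(1-\eps)L\preceq L_{\wt H}\preceq(1+\eps)L$. The algorithm computes at most
$|G|$ norms of $|G|\times|G|$ matrices and draws fewer than $|G|$ samples, so it
runs in polynomial time.
\end{proof}

\begin{remark}[Precision]
Exact eigenvalues are not needed. If each $r_s$ is replaced by any number in
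$[r_s,2r_s]$ and $k$ is doubled, the expectation and the norm bound above remain
valid. For rational weights, take the least power of two $r$ with
$rL-L_s\succeq0$; this condition can be tested exactly in polynomial time. There
are only polynomially many candidates, because $1/(2W)\le r_s\le1/w(s)$, where
$W=\sum_{s'} w(s')$. Here the lower bound holds because $\|L\|_{\op}\le2W$ and
$L_s$ has unit diagonal.
\end{remark}

\begin{remark}[Schreier graphs]\label{rem:schreier}
Let $G$ act on the right on a finite set $Y$. For $f\in\R^Y$ and $y\in Y$, put
$v_y(g)=f(yg)$. For every $s$,
\[
  \sum_{y\in Y}\|A_sv_y-v_y\|^2=|G|\sum_{y\in Y}\bigl(f(ys)-f(y)\bigr)^2 .
\]
Summing the guarantee of Theorem~\ref{thm:main} over the vectors $v_y$ shows that
the same $(\wt S,\wt w)$ gives a $(1\pm\eps)$ spectral sparsifier of the Schreier
graph of $(S,w)$ on $Y$, whatever the size of $Y$.
\end{remark}

\begin{remark}[Tightness]
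Lemma~\ref{lem:total} is optimal up to its constant. For $G=\F_2^n$ with the
standard basis as generators, the vector $v(x)=(-1)^{x_i}$ is moved by the $i$th
generator alone. So every importance equals $1$, and the total is $\log_2|G|$.
The second logarithm in Theorem~\ref{thm:main} comes from the matrix Chernoff
bound. We do not know whether it can be removed for all finite groups, as it can
for abelian ones \cite{BKMT26}.
\end{remark}

\subsection{Cut Sparsifiers in the Directed Case}\label{sec:directed}

The reduction from directed cuts to the undirected Laplacian is that of
\cite{HLMPZ26}.

\begin{proof}[Proof of Corollary~\ref{cor:directed}]
As before, remove the identity and the generators of weight zero. Let
$L=\sum_{s\in S}w(s)L_s$, and define $r_s$ with respect to this $L$. For
$U\subseteq G$ we have
$\mathbf 1_U^\top L_s\mathbf 1_U=|\{x\in U:xs\notin U\}|$, so
$\mathbf 1_U^\top L\mathbf 1_U$ is the weight of the edges leaving $U$.

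Extend $w$ by zero outside $S$. Then $L$ is the Laplacian of the undirected
Cayley graph with weights $\frac12(w(g)+w(g^{-1}))$. Since $r_s=r_{s^{-1}}$,
Lemma~\ref{lem:total} applied to that graph gives
$\sum_{s\in S}w(s)r_s\le4\ln|G|$. Run Algorithm~\ref{alg} on $(S,w)$, but give
the whole weight $T/(kr_{s_i})$ to $s_i$. The output uses at most $k$ elements of
$S$, and the proof of Theorem~\ref{thm:main} shows that
$(1-\eps)L\preceq\sum_s\wt w(s)L_s\preceq(1+\eps)L$ with probability at least
$1-1/|G|$. Evaluating these forms at $\mathbf 1_U$ completes the proof.
\end{proof}

\begin{thebibliography}{HLMPZ26}

\bibitem[BDKY15]{BDKY15}
I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin.
Disorder, entropy and harmonic functions.
\emph{Annals of Probability}, 43(5), 2015. arXiv:1111.4853.

\bibitem[BK96]{BK96}
A.~A. Bencz\'ur and D.~R. Karger.
Approximating $s$-$t$ minimum cuts in $\wt O(n^2)$ time.
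In \emph{STOC}, pages 47--55, 1996.

\bibitem[BKLM26]{BKLM26}
A.~Basu, P.~K. Kothari, Y.~P. Liu, and R.~Meka.
Sparsifying sums of positive semidefinite matrices.
In \emph{SODA}, pages 6042--6064, 2026. arXiv:2508.08169.

\bibitem[BKMT26]{BKMT26}
A.~Basu, P.~K. Kothari, R.~Meka, and S.~Tudose.
Optimal sparsifiers for abelian Cayley graphs.
arXiv:2607.08261, 2026.

\bibitem[EK10]{EK10}
A.~Erschler and A.~Karlsson.
Homomorphisms to $\R$ constructed from random walks.
\emph{Annales de l'Institut Fourier}, 60(6), 2010.

\bibitem[HLMPZ26]{HLMPZ26}
J.-T. Hsieh, D.~Z. Lee, S.~Mohanty, A.~Putterman, and R.~Y. Zhang.
Sparsifying Cayley graphs on every group.
In \emph{SODA}, pages 6029--6041, 2026.

\bibitem[KPS24]{KPS24}
S.~Khanna, A.~Putterman, and M.~Sudan.
Code sparsification and its applications.
In \emph{SODA}, pages 5145--5168, 2024.

\bibitem[Oza18]{Oza18}
N.~Ozawa.
A functional analysis proof of Gromov's polynomial growth theorem.
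\emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 51(3), 2018.

\bibitem[PZ16]{PZ16}
Y.~Peres and T.~Zheng.
On groups, slow heat kernel decay yields Liouville property and sharp entropy
bounds. arXiv:1609.05174, 2016.

\bibitem[RR26]{RR26}
V.~Reis and T.~Rothvoss.
Linear-size $\ell_1$ sparsifiers.
arXiv:2606.28147, 2026.

\bibitem[SS11]{SS11}
D.~A. Spielman and N.~Srivastava.
Graph sparsification by effective resistances.
\emph{SIAM Journal on Computing}, 40(6):1913--1926, 2011.

\bibitem[ST11]{ST11}
D.~A. Spielman and S.-H. Teng.
Spectral sparsification of graphs.
\emph{SIAM Journal on Computing}, 40(4):981--1025, 2011.

\bibitem[Tro15]{Tro15}
J.~A. Tropp.
An introduction to matrix concentration inequalities.
\emph{Foundations and Trends in Machine Learning}, 8(1--2):1--230, 2015.

\end{thebibliography}

\end{document}
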